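# Learning Weighted Automata and Recurrent Networks without Word Order through Hankel Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear second-order recurrent networks can be learned by a spectral algorithm from sequences of independently drawn inputs. We study these networks when one input vector is repeated at every step, as in weight-tied and equilibrium architectures. For the associated weighted automaton, this amounts to observing only bags of words. The Hankel tensor is then seen only after symmetrization, which destroys its low rank. We show that word order can nevertheless be recovered. With at least three letters and any number $n\ge3$ of states, almost every model is determined up to time reversal by its outputs at depths below $2n$, and can be computed from them with polynomially many operations. The algorithm factors a Hankel determinant into two irreducible polynomials. Any single depth $\ell\ge 2n^4$ also suffices, up to an unavoidable scaling. Both results extend to hidden Markov models observed only through word counts.

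## 1 Introduction

Sequential models are often observed in ways that hide the order of events. A document may be stored as word counts, and a weight-tied network receives the same input at every layer [5]. Weighted finite automata (WFAs), which include hidden Markov models (HMMs), have consistent spectral learning algorithms when ordered strings are available [12]. Rabusseau, Li and Precup [19] identified WFAs with linear second-order recurrent neural networks (2-RNNs), and extended spectral learning to continuous inputs. Their proof needs the products $x_1\otimes\cdots\otimes x_k$ of the training inputs to span the whole tensor space.

We consider the setting $x_1=\cdots=x_k$, where these products span only the symmetric tensors. The output no longer separates into a contribution of the prefix and one of the suffix, and it is unclear whether the data say anything about order. Our main finding is that *for almost every model, the direction of time is the only information lost*. The Hankel matrix becomes a matrix of polynomials whose determinant has exactly two irreducible factors. One belongs to the prefixes and the other to the suffixes.

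**Summary of contributions.** We identify constant-input 2-RNNs with WFAs observed through bags of words (Section 3). We then give a *polynomial-time algorithm that recovers almost every model from order-free data*, even when the number of states far exceeds the number of letters (Sections 4.1 and 4.2). We show that *one sufficiently large depth is enough*, although the Hankel matrix is then unobserved (Section 4.3). Finally, we obtain a *consistent estimator of HMMs from word counts* (Section 5). As in [19], the main guarantees concern exact data. Our noise bounds have model-dependent constants, which we do not show to be polynomial.

**Related work.** Algorithms for WFAs and HMMs [6, 12], their extensions to 2-RNNs [18, 19], and generic identifiability results [2, 13] all use ordered sequences. Zhu et al. [22] fit a fully observed bigram model to bags of words by EM. Huang and Schneider [14] learn HMMs from unordered observations of independent runs, assuming linearly independent emission vectors. We know of no earlier recovery guarantee for hidden-state models observed through bags of words.

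Our networks are algebraic branching programs in commuting variables. The average-case algorithms of [16] treat independent layers and need a number of variables at least quadratic in the width. With tied layers we handle three variables and any width. The equilibrium output is a multidimensional transfer function, for which general constructions [3] give realizations that need not be minimal or unique.

Several ingredients are borrowed. Irreducibility gives uniqueness up to reversal in phase retrieval [11] and string reconstruction [1]. Lifting a factor of a determinant to a matrix factor is a classical question in systems theory [21]. Factoring through closed differential forms is due to Ruppert [20] and Gao [8]. Recovering sums of high powers from a differential equation follows [9] (see [15] for recent work on sums of powers), and our Wronskian count is of the type used in [7]. In our problem both the bases and the coefficients of the powers are unknown algebraic functions, which have to be separated.

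*All proofs are in the supplementary material.*

## 2 Preliminaries

Throughout, $n\ge3$ is the known number of states, $d\ge3$ is the input dimension, and $m=n(n-1)/2$. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. Running times count exact arithmetic operations, comparisons and extractions of roots of univariate polynomials, as is implicit when an exact SVD is used.

**Polynomials.** A *form* is a homogeneous polynomial, and irreducibility is always over $\mathbb C$. A row $(r_0,\dots,r_{n-1})$ is *graded* if each $r_j$ is a form of degree $j$, possibly zero. A matrix is graded if its rows are. The determinant of a graded $n\times n$ matrix is a form of degree $m$. We write $\operatorname{adj}$ for the adjugate and $\operatorname{disc}B$ for the discriminant of the characteristic polynomial of $B$.

**Second-order RNNs.** A linear 2-RNN with scalar output is a real tuple $M=(\alpha,A,\omega)$, where $\alpha,\omega\in\mathbb R^n$ and $A(x)=\sum_{i=1}^d x_iA_i$ is an $n\times n$ matrix. It computes
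$$f_M(x_1,\dots,x_k)=\omega^\top A(x_k)\cdots A(x_1)\alpha .$$
For invertible $G$, the *similar* model $(G\alpha,GAG^{-1},G^{-\top}\omega)$ computes the same function. The *reversal* $M^R=(\omega,A^\top,\alpha)$ computes $f_M$ on the reversed sequence.

**Weighted automata and HMMs.** Restricting $f_M$ to basis vectors gives the WFA with transition matrices $A_i$ [19]. An HMM has an initial distribution $\pi$, a column-stochastic transition matrix $T$, and a column-stochastic emission matrix $O\in\mathbb R^{d\times n}$. Its word probabilities are computed by
$$\alpha=\pi,\qquad A(x)=T\operatorname{diag}(O^\top x),\qquad \omega=\mathbf 1 .$$
It is *stationary* if $T\pi=\pi$.

## 3 A Relation between Bags of Words and Constant-Input 2-RNNs

The output at depth $k$ on the constant input $x$ is the form
$$g_k(x)=\omega^\top A(x)^k\alpha .$$
From now on $x_i$ denotes a coordinate of $x$. The *bag* of a word is its vector $c\in\mathbb N^d$ of letter counts. The weight of a bag is the total weight of the words with that bag.

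**Theorem 1.** *The weight of a bag $c$ of size $k$ is the coefficient of $x_1^{c_1}\cdots x_d^{c_d}$ in $g_k$. For an HMM, $g_k(x)=\mathbb E\prod_i x_i^{c_i}$, where $c$ is the bag of the first $k$ symbols. The models $M$ and $M^R$ have the same forms $g_k$.*

Recovery up to reversal is therefore the most one can ask for.

The spectral algorithm of [19] fails on these data, because symmetrization does not preserve rank. For example, take $A(x)=\left(\begin{smallmatrix}0&x_1\\x_2&0\end{smallmatrix}\right)$ and $\alpha=\omega=e_1$. This two-state model has $g_{2k}=x_1^kx_2^k$, whose symmetric tensor has a middle flattening of rank $k+1$.

The logarithmic lengths available with ordered data are also lost. For $d=3$, models modulo similarity have $2n^2+2n$ parameters, while there are only $\binom{k+3}{3}$ bags of size at most $k$. The lengths must grow polynomially with $n$.

## 4 Learning Linear 2-RNNs from Constant Inputs

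### 4.1 Recovering 2-RNNs from Hankel Determinants

Define the polynomial Hankel matrices $H=(g_{i+j})_{0\le i,j<n}$ and $H^+=(g_{i+j+1})_{0\le i,j<n}$. Define also the graded prefix and suffix matrices
$$P=[\alpha,\ A\alpha,\ \dots,\ A^{n-1}\alpha],\qquad S=[\omega,\ A^\top\omega,\ \dots,\ (A^\top)^{n-1}\omega],$$
where $A=A(x)$. With $p=\det P$ and $s=\det S$, we have
$$H=S^\top P,\qquad H^+=S^\top AP,\qquad \Delta:=\det H=ps. \tag{1}$$

Factoring $H(x)$ at each point gives $A(x)$ only in a basis that depends on $x$. This does not allow us to multiply $A(x)$ by $A(x')$. The next theorem shows that the scalar factor $p$ supplies a common basis.

**Theorem 2.** *Suppose that $p$ and $s$ are nonzero and coprime.*

1. *The graded rows $r$ for which $p$ divides every entry of $r\operatorname{adj}H$ are exactly the rows $u^\top P$ with $u\in\mathbb R^n$.*
2. *Let the rows of $P'$ be any basis of this space. There are a unique graded $S'$ and a unique linear $A'$ with $H=S'^\top P'$ and $H^+=S'^\top A'P'$. If $\alpha'$ and $\omega'$ are the first columns of $P'$ and $S'$, then $(\alpha',A',\omega')$ is similar to $M$.*
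3. *If $p$ is also irreducible, every model with at most $n$ states and the same $g_0,\dots,g_{2n-1}$ is similar to $M$ or to $M^R$.*

As an illustration, take the three-cycle $A(x)e_j=x_je_{j+1}$, with indices modulo 3 and $\alpha=\omega=\mathbf 1$. Every $g_k$ is invariant under all permutations of the letters. However,
$$-\Delta=(x_1^2x_2+x_2^2x_3+x_3^2x_1-3x_1x_2x_3)\,(x_1x_2^2+x_2x_3^2+x_3x_1^2-3x_1x_2x_3),$$
and the two factors correspond to the two orientations of the cycle.

To keep the computation polynomial in $d$, we work with three variables at a time. Call $M$ *regular* if the following hold.

- **(R1)** For each $3\le i\le d$, the restrictions of $p$ and $s$ to $\operatorname{span}(e_1,e_2,e_i)$ are irreducible.
- **(R2)** $p(e_1)s(e_1)\ne0$ and $p(e_2)/p(e_1)\ne s(e_2)/s(e_1)$.
- **(R3)** $\operatorname{tr}A_1\neq0$, and the polynomial $\det(A_1+tA_2)\operatorname{disc}(A_1+tA_2)$ has $n^2$ distinct roots.

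Conditions (R1) and (R2) imply all the hypotheses of Theorem 2. Condition (R3) is needed only for learning from a single depth. HMMs have measure zero among all models, so their regularity requires its own statement.

**Theorem 3.** *Consider any of three families: all linear 2-RNNs, all HMMs, or all stationary HMMs. Within that family, the non-regular models lie in the zero set of a nonzero polynomial in the free parameters. In particular, almost every member is regular.*

### 4.2 Recovery from Linear Measurements

Each value $g_k(x)$ is a linear measurement of the coefficients of $g_k$. Algorithm 1 uses the values of $g_0,\dots,g_{2n-1}$ on the set
$$\mathcal X=\{e_1+ae_2+be_i:\ a,b\in\mathbb Z_{\ge0},\ a+b<2n,\ 3\le i\le d\},$$
which has at most $(d-2)n(2n+1)$ points. We write $\mathrm d$ for the exterior derivative.

> **Algorithm 1: Learning from constant inputs.**
>
> For $i=3,\dots,d$, working in the variables $x_1,x_2,x_i$:
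>
> 1. Interpolate $g_0,\dots,g_{2n-1}$, and compute $H$, $H^+$ and $\Delta$.
> 2. Find a nonzero real $\eta=\sum_j\eta_j\,\mathrm dx_j$, with each $\eta_j$ a form of degree $2m-1$, such that $\Delta\,\mathrm d\eta=\mathrm d\Delta\wedge\eta$ and $\sum_jx_j\eta_j=0$.
> 3. Find the scalar $\mu$ for which $\Delta$ divides $\eta_1^2-\mu(\partial_1\Delta)^2$.
> 4. For each sign, find the form $q$ of degree $m$ with $q(e_1)=1$ and $2\Delta\,\mathrm dq=q\,(\mathrm d\Delta\pm\eta/\sqrt\mu)$. Keep the one with the larger $q(e_2)$.
> 5. Find the graded $P'$ with $P'(e_1)=I$ for which $q$ divides $P'\operatorname{adj}H$.
> 6. Solve $H=S'^\top P'$ for a graded $S'$, and then $H^+=S'^\top A'P'$ for a linear $A'$.
>
> Return $\alpha',\omega',A_1',A_2'$ from the first pass, and $A_i'$ from pass $i$.

Each search is a linear system in the unknown coefficients, once quotients are included among the unknowns. With noisy data, step 2 takes a unit singular vector for the smallest singular value, and the other systems are solved by least squares.

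**Theorem 4.** *Let $M$ be regular.*

1. *From exact values on $\mathcal X$, Algorithm 1 returns a model $M^\star$ similar to $M$ or $M^R$, using $d\cdot\mathrm{poly}(n)$ operations.*
2. *There are $C,\varepsilon_0>0$, depending on $M$, such that errors of at most $\varepsilon\le\varepsilon_0$ in the values give an output within $C\varepsilon$ of $M^\star$ in every entry.*
3. *Suppose instead that the outputs at depths below $2n$ are given on $N\ge\binom{2n+d-2}{d-1}$ independent standard Gaussian inputs. Then least squares recovers the values on $\mathcal X$ with probability one.*

The returned model is correct on all ordered sequences of all lengths, read in one of the two directions, although it was trained only on constant sequences.

For $d=3$, part 3 needs $n(2n+1)$ examples, each labelled at $2n$ depths. The guarantee of [19] uses at least $3n^2$ ordered sequences in that dimension. The bound in part 3 is polynomial for fixed $d$, while part 1 is polynomial in both $n$ and $d$.

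The theorem also covers equilibrium networks. For small $x$, the solution of $h=\alpha+A(x)h$ has output $F(x)=\omega^\top h=\sum_kg_k(x)$. The function $t\mapsto F(tx)$ is a ratio of polynomials of degrees at most $n-1$ and $n$. It is therefore determined by $2n$ values, and its Taylor coefficients are the $g_k(x)$.

### 4.3 Leveraging the Differential Structure of a Single Depth

A network of fixed depth $\ell$ reveals only $g_\ell$. The same is true of a corpus in which all documents have length $\ell$, since one cannot remove the last word from a bag. Now the Hankel matrix is unavailable, and the rescaled models $M_\kappa=(\alpha,\kappa A,\kappa^{-\ell}\omega)$ are indistinguishable.

**Theorem 5.** *Let $M$ be regular and let $\ell\ge2n^4$. A randomized algorithm makes $2n(\ell+1)(d-2)$ nonadaptive evaluations of $g_\ell$, performs $d\cdot\mathrm{poly}(n,\ell)$ operations, and with probability one returns a model similar to $M_\kappa$ or its reversal, where $\kappa=1/\operatorname{tr}A_1$. The evaluations can instead be computed from $\binom{\ell+d-1}{d-1}$ Gaussian examples.*

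On a line, $g_\ell=\sum_jw_j\lambda_j^\ell$, where the eigenvalues $\lambda_j$ and the weights $w_j$ are algebraic functions. The summands satisfy a differential equation whose order and degree are bounded independently of $\ell$. For large $\ell$, every equation of that size satisfied by the sum is satisfied by each summand, so one can be found by linear algebra. Local growth conditions then single out two differential operators whose outputs have ratio proportional to $\lambda_j$. This separates the eigenvalues from the weights and yields $g_0,\dots,g_{2n-1}$.

## 5 Application to Hidden Markov Models

By Theorem 1, evaluating $g_k$ for an HMM means taking a moment of the word counts. The evaluations used above can thus be estimated from passively collected documents.

**Theorem 6.** *For almost every HMM with $n\ge3$ states and $d\ge3$ letters, the following hold up to relabelling of the states.*

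1. *The parameters $(\pi,T,O)$ can be computed from exact moments of the bags of lengths below $2n$, with $d\cdot\mathrm{poly}(n)$ moments and operations.*
2. *They can be computed from exact moments of the bag of any single length $\ell\ge2n^4$, with $d\cdot\mathrm{poly}(n,\ell)$ moments and operations.*
3. *There is a constant $C$, depending on the HMM, with the following property. Given $N\ge C\log(2/\gamma)$ independent bags of each length below $2n$, a polynomial-time estimator has parameter error at most $C\sqrt{\log(2/\gamma)/N}$ with probability at least $1-\gamma$.*

*The same holds for almost every stationary HMM, up to relabelling and time reversal.*

In the nonstationary case even the direction of time is recovered. The emission vectors need not be linearly independent, and three letters suffice for any number of hidden states.

## 6 Conclusion and Future Directions

We showed that linear 2-RNNs, WFAs and HMMs can generically be learned without observing order. Unique factorization of polynomials takes the role that low-rank factorization has for ordered data.

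Three questions remain. The first is whether natural random models admit polynomial bounds on the noise constants, including for a single depth, where our result is noiseless. The second is whether polynomially many Gaussian examples allow efficient learning when $n$ and $d$ both grow. The third is the smallest sufficient single depth for three letters, which lies between the $\Omega(n)$ given by counting parameters and $2n^4$.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Expanding the power gives
$$g_k(x)=\sum_{i_1,\dots,i_k}x_{i_1}\cdots x_{i_k}\,\omega^\top A_{i_k}\cdots A_{i_1}\alpha .$$
Collecting equal monomials proves the first two claims. Transposing $\omega^\top A(x)^k\alpha$ proves the third. ∎

### A.2 Proof of Theorem 2

*Part 1.* By (1), $\operatorname{adj}H=\operatorname{adj}(P)\operatorname{adj}(S^\top)$. If $r=u^\top P$, then $r\operatorname{adj}H=p\,u^\top\operatorname{adj}(S^\top)$, which is divisible by $p$.

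Conversely, let $r$ be graded and let $p$ divide $r\operatorname{adj}H$. Multiplying on the right by $S^\top$ shows that $p$ divides $s\,r\operatorname{adj}P$. By coprimality, $p$ divides $r\operatorname{adj}P$. By Cramer's rule, each entry of $r\operatorname{adj}P$ is the determinant of $P$ with one row replaced by $r$. It is thus a form of degree $m=\deg p$. Hence $r\operatorname{adj}P=p\,u^\top$ for a constant vector $u$, and multiplying by $P$ gives $r=u^\top P$.

*Part 2.* By part 1, $P'=GP$ for a constant invertible $G$. The matrices $P$ and $S$ are invertible over $\mathbb R(x)$. The two equations therefore have the unique solutions $S'=G^{-\top}S$ and $A'=GAG^{-1}$. The first columns of $P'$ and $S'$ are $G\alpha$ and $G^{-\top}\omega$.

*Part 3.* Let $\tilde M$ have the same $g_0,\dots,g_{2n-1}$. It has exactly $n$ states, because $H$ has rank $n$ over $\mathbb R(x)$. Its determinants satisfy $\tilde p\tilde s=ps$, and all four forms have degree $m$. Since $p$ is irreducible, it is proportional to $\tilde p$ or to $\tilde s$.

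Reversal exchanges $\tilde p$ and $\tilde s$, so we may assume $\tilde p\propto p$, and hence $\tilde s\propto s$. The construction in parts 1 and 2 is then the same for $M$ and $\tilde M$. Its output is similar to both. ∎

### A.3 Proof of Theorem 3

We allow complex parameters and drop the nonnegativity constraints, keeping the unit column sums for HMMs. In the stationary family we put $\alpha=\operatorname{adj}(I-T)e_1$. This is polynomial in $T$, and is a nonzero multiple of the stationary distribution whenever $T$ is an irreducible stochastic matrix. Rescaling $\alpha$ does not affect regularity.

Each family is now parametrized polynomially by an affine space. Each of the finitely many requirements in (R1)–(R3) is Zariski open. For (R1), this holds because the reducible forms of a given degree, together with zero, form a closed set. It is therefore enough to satisfy each requirement separately at one complex parameter.

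**An irreducible example.** Let $Te_j=e_{j+1}$, with indices modulo $n$, and let $\pi$ be uniform. This choice belongs to all three families. Rescale so that $\alpha=\omega=\mathbf 1$, and regard $p,s$ as forms in $u=O^\top x\in\mathbb C^n$. For $1\le i\le n$ and $0\le k<n$,
$$P_{i,k}=u_{i-1}\cdots u_{i-k},\qquad S_{i,k}=u_i\cdots u_{i+k-1}.$$
Thus $s$ is obtained from $\pm p$ by the substitution $u_j\mapsto u_{-j}$. When $u_n=0$, both matrices are triangular after reordering rows, and
$$p|_{u_n=0}=\prod_{j<n}u_j^{\,n-j},\qquad s|_{u_n=0}=\pm\prod_{j<n}u_j^{\,j}. \tag{2}$$
So $p$ and $s$ are nonzero, and they are not proportional since $n\ge3$.

We have $p(u)=0$ exactly when $A^\top$ has an eigenvector $y$ with $y^\top\mathbf 1=0$. This is the Hautus test [4]: the annihilator of the span of the vectors $A^k\mathbf 1$ is $A^\top$-invariant, so it contains an eigenvector if it is nonzero. Here the test reads
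$$u_jy_{j+1}=\lambda y_j\ \text{ for all }j,\qquad \sum_jy_j=0,\qquad y\ne0 .$$

If $\lambda=0$, at least two coordinates of $u$ vanish, because $y$ has at least two nonzero entries. If $\lambda\ne0$, one zero entry of $y$ would force all entries to vanish. In that case $u_j=\lambda y_j/y_{j+1}$, so $u$ is in the image of the irreducible variety
$$\Big\{(\lambda,y):\ \lambda\prod_jy_j\ne0,\ \sum_jy_j=0\Big\}.$$

The hypersurface $\{p=0\}$ is therefore the union of an irreducible set and a set of codimension at least two. Every component of a hypersurface has codimension one, so it is irreducible. By (2), $p$ is not a proper power. Hence $p$ is irreducible, and so is $s$.

**Conditions (R1) and (R2).** Fix $i$. Let rows $1,2,i$ of $O$ be $a,\ b,\ \mathbf 1-a-b$, and let the other rows vanish. For general $a,b$, condition (R2) holds because $p$ and $s$ are not proportional. For (R1), we must show that $p$ and $s$ remain irreducible on a general projective plane through $[\mathbf 1]$.

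The polynomial $p(u+t\mathbf 1)$ depends on $t$. Otherwise (2) would give $p=\prod_{j<n}(u_j-u_n)^{n-j}$, which is reducible. Projection from $[\mathbf 1]$ is thus a dominant map from $\{p=0\}\setminus\{[\mathbf 1]\}$ to $\mathbb P^{n-2}$.

Bertini's theorem states that, under a dominant morphism from an irreducible complex variety to a projective space of positive dimension, the preimage of a general line is irreducible [17, Theorem 3.3.1]. So the restriction of $p$ to a general plane through $[\mathbf 1]$ is a power of an irreducible form. Since $p$ is irreducible and depends on the direction $\mathbf 1$, the polynomial $p(a+t\mathbf 1)$ has a simple root for general $a$. The exponent is therefore one. The same argument applies to $s$.

**Condition (R3).** The determinant is an irreducible form of degree $n$ on $n\times n$ matrices. The discriminant, of degree $n(n-1)$, is also irreducible. Indeed, its zero set consists of the conjugates of triangular matrices whose first two diagonal entries agree, which is an irreducible set. Moreover, it has a simple zero along $\left(\begin{smallmatrix}0&1\\t&0\end{smallmatrix}\right)\oplus\operatorname{diag}(1,\dots,n-2)$ at $t=0$. The product of the two forms is thus squarefree, and a general pair $(A_1,A_2)$ satisfies (R3).

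Conjugate such a pair so that $A_1^{-1}A_2$ is diagonal. After a further diagonal conjugation, the vector $a$ of column sums of $A_1$ has no zero entry. Then $T=A_1\operatorname{diag}(a)^{-1}$ has unit column sums, $A_1=T\operatorname{diag}(a)$, and $A_2=T\operatorname{diag}(b)$ for some $b$. Complete $O$ as above. Since (R3) does not involve $\alpha$, it is satisfied in all three families. ∎

### A.4 Proof of Theorem 4

The following is the two-factor case of Ruppert's criterion [20].

**Lemma 1.** *Let $p,s$ be non-proportional irreducible ternary forms of degree $m$, and let $\Delta=ps$. The solutions of the equations in step 2 are the multiples of $s\,\mathrm dp-p\,\mathrm ds$.*

*Proof.* The first equation says that $\eta/\Delta$ is closed. Consider a point with $p=0$, $\mathrm dp\ne0$ and $s\ne0$. In local coordinates $(z,y_1,y_2)$ with $z=p$, write
$$\eta/\Delta=(a\,\mathrm dz+b_1\,\mathrm dy_1+b_2\,\mathrm dy_2)/z$$
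with $a,b_1,b_2$ holomorphic. Closedness gives $\partial_z(b_j/z)=(\partial_{y_j}a)/z$. Comparing double poles shows that $z$ divides $b_j$. Comparing simple poles then shows that $\partial_{y_j}a=0$ on $z=0$.

The residue $a|_{z=0}$ is thus locally constant. The points considered form a connected set, since $p$ is irreducible, so the residue is a single constant $a_p$. Define $a_s$ in the same way.

The coefficients of $\eta-a_ps\,\mathrm dp-a_sp\,\mathrm ds$ vanish on a dense subset of $\{\Delta=0\}$. They are divisible by the squarefree form $\Delta$ and have smaller degree, so they are zero. By Euler's identity, the second equation becomes $m(a_p+a_s)\Delta=0$. Conversely, $s\,\mathrm dp-p\,\mathrm ds$ satisfies both equations. ∎

*Part 1.* The triangular grid in $\mathcal X$ determines every bivariate polynomial of degree below $2n$, so step 1 is exact. By (R1), (R2) and Lemma 1, step 2 gives $\eta=\rho(s\,\mathrm dp-p\,\mathrm ds)$ for a real $\rho\neq0$. Then
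$$\eta_1^2-\rho^2(\partial_1\Delta)^2=-4\rho^2\Delta\,\partial_1p\,\partial_1s .$$
The form $\partial_1\Delta$ is nonzero because $\Delta(e_1)\ne0$. As $\Delta$ is squarefree, it does not divide $(\partial_1\Delta)^2$. Step 3 therefore has the unique solution $\mu=\rho^2$.

The equations in step 4 are $\mathrm dq/q=\mathrm dp/p$ and $\mathrm dq/q=\mathrm ds/s$. Their solutions are $p/p(e_1)$ and $s/s(e_1)$. By (R2), the same one is kept in every pass. Replacing $M$ by $M^R$ if necessary, assume it is $p/p(e_1)$.

By Theorem 2, step 5 has the unique solution $P'=GP$ with $G=P(e_1)^{-1}$, and step 6 returns the parameters in this basis. Since $G$ does not depend on $i$, the passes fit together. Each pass involves polynomially many ternary forms of degree $O(n^2)$, so it costs $\mathrm{poly}(n)$ operations.

*Part 2.* At the exact data, the kernel in step 2 is one-dimensional. Its unit singular vector is therefore locally analytic in the data, up to a sign that step 4 ignores. Every other linear system has a unique solution, and hence full column rank. Its least-squares solution is also locally analytic. Finally, $\mu>0$ and the comparison in step 4 is strict. The output is thus analytic, and so Lipschitz, near the exact data.

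*Part 3.* The forms of degree $k<2n$ make up a space of dimension at most $\binom{2n+d-2}{d-1}$. A nonzero form almost surely does not vanish at a fresh Gaussian point. Each example therefore lowers the dimension of the kernel of the design matrix until it is zero. ∎

### A.5 Proof of Theorem 5

Rescaling preserves regularity and $g_\ell$, so assume $\operatorname{tr}A_1=1$. For each $i\ge3$, draw $2n$ independent Gaussian numbers $\theta$ and consider the lines
$$x(t)=e_1+t(e_2+\theta e_i).$$
On each line, $\ell+1$ evaluations give the polynomial $g(t)=g_\ell(x(t))$. We will recover $g_k(x(t))$ from $g$ for every $k<2n$. Interpolation in $\theta$ then supplies the input of Algorithm 1. The claim about Gaussian examples follows as in Theorem 4.

**The spectral curve.** Put
$$B(t)=A(x(t)),\qquad \chi(\lambda,t)=\det(\lambda I-B(t)),\qquad D=\det B,\qquad \delta=\operatorname{disc}B .$$
By (R3), $D\delta$ has $n^2$ distinct roots when $\theta=0$, and hence for all but finitely many $\theta$. We may assume this on each line. In particular, $\deg D=n$ and $\deg\delta=n(n-1)$, so the leading coefficient of $B$ has distinct nonzero eigenvalues.

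Write $\chi_\lambda=\partial\chi/\partial\lambda$. The order of $\delta$ at $\tau$ is the total intersection multiplicity of $\chi=0$ and $\chi_\lambda=0$ above $\tau$. As this is at most one, the projective plane curve $X=\{\chi=0\}$ is smooth at its finite points. It has $n$ distinct points at infinity, so it is smooth everywhere, and hence irreducible. We also obtain the following facts.

- Above each root of $\delta$, the projection to $t$ has one ramification point, of index two. There are no others.
- The zeros of $\chi_\lambda$ on $X$ are these ramification points, where it has order $1/2$ in $t-\tau$. It has a pole of order $n-1$ at each point at infinity.
- The function $\lambda$ has one simple zero above each root of $D$, and a simple pole at each point at infinity.

Orders at finite points are always measured in $t-\tau$. A rational function $z$ on $X$ has $n$ local branches as a function of $t$. If $z\neq0$, no branch vanishes identically.

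Let $\nu=\omega^\top\operatorname{adj}(\lambda I-B)\alpha$. It has total degree at most $n-1$, and
$$\nu/\chi=\sum_{k\ge0}g_k(x(t))\,\lambda^{-k-1}. \tag{3}$$
In particular, $\nu\ne0$ because $\Delta(e_1)\ne0$. By partial fractions, $g$ is the sum of the branches of
$$y=\nu\lambda^\ell/\chi_\lambda .$$

Set $\beta=n^3+n^2$. Call a rational function on $X$ *admissible* if:

- its only finite poles are ramification points, where its order is at least $-n-\frac12$;
- it has order at least $\ell-n$ at every zero of $\lambda$;
- its branches are $O(|t|^{\ell+\beta})$ at infinity.

For every operator $\mathcal L=\sum_{j=0}^na_j(t)\partial_t^j$ with polynomial coefficients of degree at most $\beta$, the function $\mathcal Ly$ is admissible.

**Lemma 2.** *The branches of a nonzero admissible function are linearly independent over $\mathbb C$.*

*Proof.* Suppose they span a space of dimension $r\le n-1$, and let $V\neq0$ be the Wronskian of a basis. Changing the basis multiplies $V$ by a constant. Continuation around a loop permutes the branches, so it multiplies $V$ by a root of unity of order dividing $n!$. Hence $V^{n!}$ is a rational function of $t$. The orders of $V$ at finite points therefore sum to its growth exponent at infinity, which is at most $(n-1)(\ell+\beta)$.

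At a root of $D$, choose a basis containing the branch through the zero of $\lambda$. This shows that $V$ has order at least $\ell-2n$ there. At a root of $\delta$, choose a basis of branches. At most two of them are not holomorphic, and their derivatives up to order $r-1$ have order greater than $-2n$. So $V$ has order greater than $-4n$ there. At all other points it is holomorphic. Thus
$$n(\ell-2n)-4n^2(n-1)<(n-1)(\ell+\beta).$$
This gives $\ell<n^4+4n^3-3n^2\le2n^4$, a contradiction. ∎

Put $\zeta_k=\lambda^k/\chi_\lambda$.

**Lemma 3.** *Consider an $n\times n$ matrix each of whose rows lists the branches of one of $y,y',\dots,y^{(n)},\zeta_\ell,\zeta_{\ell+1}$. Its determinant, multiplied by $\delta^{n+1/2}/D^{\ell-n}$, is a polynomial of degree at most $\beta$.*

*Proof.* Under continuation, the determinant and $\delta^{1/2}$ are both multiplied by the sign of the permutation of the branches. The product is therefore rational.

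At a root of $\delta$, the functions $y$ and $\zeta_k$ have order at least $-1/2$. The sum of their two ramified branches has integer order, so it is holomorphic, as are its derivatives. After one column operation, only one column is singular, with order at least $-n-1/2$. At a root of $D$, one column has order at least $\ell-n$. The product thus has no finite pole.

All entries are $O(|t|^\ell)$ at infinity, so the degree is at most
$$n\ell+(n+\tfrac12)n(n-1)-n(\ell-n)\le\beta .\qquad∎$$

**Step 1: finding a differential equation.** Solve the linear system $\mathcal Lg=0$ for a nonzero $\mathcal L=\sum_{j=0}^na_j\partial_t^j$ with $\deg a_j\le\beta$.

A solution exists. Take as coefficients the signed maximal minors of the matrix with rows $y,\dots,y^{(n)}$, normalized as in Lemma 3. This operator annihilates every branch of $y$. It is nonzero because, by Lemma 2, the Wronskian $W$ of these branches is nonzero.

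For any solution $\mathcal L$, the branches of the admissible function $\mathcal Ly$ sum to zero. Lemma 2 gives $\mathcal Ly=0$. Hence $\mathcal L$ has order exactly $n$, and its solution space is the span of the branches of $y$.

**Step 2: locating the special points.** Abel's identity gives $W'/W=-a_{n-1}/a_n$. The residues of this known function are the orders $o_\tau$ of $W$. By Lemma 3,
$$E=W\delta^{n+1/2}/D^{\ell-n}$$
is a polynomial of degree at most $\beta$. The roots of $\delta$ are therefore the points with $o_\tau\notin\mathbb Z$. Since $\ell-n>\beta$, the roots of $D$ are the points with $o_\tau>\beta$. We thus know $\delta$, $D$ and $E$ up to scalars.

At a root $\tau$ of $D$, let $y_\tau$ be the branch through the zero of $\lambda$. Up to a scalar, it is the only solution of $\mathcal L$ of order at least $\ell$ at $\tau$. Two independent such solutions would give $o_\tau\ge2(\ell-n)>\ell-n+\beta$, contradicting $\deg E\le\beta$.

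We will need local expansions of the solutions at the roots of $E\delta D$ and at infinity. All solutions are Laurent series in $(t-\tau)^{1/2}$ or $1/t$, so each of these points is at worst a regular singular point. The local exponents are at least $-1/2$ at finite points, and the growth exponents at infinity are at most $\ell$. In each case their sum is the corresponding exponent of $W$ plus $m$. All exponents are therefore $O(n\ell)$ in absolute value.

Substituting a series into $\mathcal L$ gives a triangular linear recurrence whose diagonal vanishes only at the local exponents (the Frobenius method [10]). A truncated solution extends uniquely once the last exponent is passed. Linear algebra thus gives any polynomial number of terms of a local basis, and of $y_\tau$ up to a scalar, in polynomially many operations.

**Step 3: removing the weights.** For each $k\in\{\ell,\ell+1\}$, find a nonzero operator
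$$Q_k=E^{-1}\sum_{j=0}^{n-1}b_j(t)\partial_t^j,\qquad \deg b_j\le\beta,$$
satisfying the following conditions.

- At each root of $E\delta D$, the function $Q_kv$ has order at least $-1/2$ for every local solution $v$ of $\mathcal L$.
- At each root $\tau$ of $D$, the function $Q_ky_\tau$ has order at least $k$.
- At infinity, $Q_kv=O(|t|^{k-n+1})$ for every local solution $v$.

By Step 2, these are polynomially many computable linear conditions on the coefficients of the $b_j$.

An unramified branch has integer order, so for such a branch the first condition means that it is holomorphic. Compare the three conditions with the zeros and poles of $\lambda$ and $\chi_\lambda$ listed above. Together they say exactly that $(Q_ky)/\zeta_k$ has no pole on $X$. Since $X$ is compact and connected, this means that $Q_ky$ is a constant multiple of $\zeta_k$.

Such an operator exists. Indeed, solve $\sum_{j<n}c_jy^{(j)}=\zeta_k$ on all branches by Cramer's rule. Lemma 3 shows that $c_j=b_j/E$ with $\deg b_j\le\beta$. Moreover, a nonzero operator of order below $n$ cannot annihilate $n$ independent functions. So the constant multiple is nonzero for every nonzero solution $Q_k$.

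**Step 4: recovering the curve.** At a root $\tau$ of $D$, we can now expand
$$\frac{Q_{\ell+1}y_\tau}{Q_\ell y_\tau}=\sigma\lambda(t),$$
where $\sigma\ne0$ is an unknown constant. Solve for a polynomial $\tilde\chi(\lambda,t)$ of total degree $n$, monic of degree $n$ in $\lambda$, that vanishes on this series to order greater than $n^2$.

The irreducible polynomial $\sigma^n\chi(\lambda/\sigma,t)$ is a solution. By Bézout's theorem it is the only one. Its coefficient of $\lambda^{n-1}$ at $t=0$ is $-\sigma\operatorname{tr}A_1=-\sigma$. This determines $\sigma$, and hence $\chi$.

**Step 5: recovering the short depths.** Solve for a polynomial $\tilde\nu$ of total degree at most $n-1$ such that the coefficient of $\lambda^{-\ell-1}$ in $\tilde\nu/\chi$ equals $g$. This is a linear system, and $\nu$ solves it by (3).

For any solution, $(\tilde\nu-\nu)\lambda^\ell/\chi_\lambda$ is admissible and its branches sum to zero. By Lemma 2, $\tilde\nu-\nu$ vanishes on $X$. Its degree is below $n$, so $\tilde\nu=\nu$. Expanding (3) gives $g_k(x(t))$ for all $k<2n$, as required. ∎

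### A.6 Proof of Theorem 6

By Theorem 3, almost every HMM in either family is regular. We may also assume that $T$ is positive and invertible, and that the first row of $O$ has distinct entries. In the unrestricted family we may assume $T\pi\ne\pi$.

Theorems 1 and 4 give a model similar to $M$ or $M^R$. Theorem 5 gives the same up to the scale $\kappa$. An HMM has $g_0=g_1(\mathbf 1)=1$, so $\kappa$ is the ratio $g_1(\mathbf 1)/g_0$ of the returned model and can be removed.

The identity $\omega^\top A(\mathbf 1)=\omega^\top$ is invariant under similarity and holds for $M$. For $M^R$ it is equivalent to $T\pi=\pi$. In the nonstationary case it therefore tells us whether to reverse the returned model. In the stationary case, put $\Pi=\operatorname{diag}(\pi)$. The change of basis $G=\Pi T^\top$ turns $M^R$ into the time-reversed HMM $(\pi,\Pi T^\top\Pi^{-1},O)$.

In both cases we now have a model $(\alpha',A',\omega')$ obtained from the required HMM by some change of basis $G$. Then
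$$A'(\mathbf 1)^{-1}A_1'=G\operatorname{diag}(O_{1,:})G^{-1}.$$
The eigenvalues are distinct, so diagonalization gives the columns of $G$ up to order and scale. The identity $\omega'^\top G=\mathbf 1^\top$ fixes the scales. Undoing $G$ gives $\pi$, $T=A(\mathbf 1)$ and $\operatorname{diag}(O_{i,:})=T^{-1}A_i$. This proves parts 1 and 2.

For part 3, estimate $g_k(x)$ for $x\in\mathcal X$ by the empirical mean of $\prod_ix_i^{c_i}$. These variables are bounded by $(2n)^{2n}$. By Hoeffding's inequality and a union bound, all errors are at most $C'\sqrt{\log(2/\gamma)/N}$ with probability at least $1-\gamma$, where $C'$ depends only on $n$ and $d$.

Apply part 2 of Theorem 4. In the nonstationary case, choose the orientation with the smaller residual $\|\omega'^\top A'(\mathbf 1)-\omega'^\top\|$, which is correct for small errors. Matrix inversion and diagonalization at simple eigenvalues are locally Lipschitz, so the bound passes to $(\pi,T,O)$. ∎
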